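# Overlapping community detection without pure nodes via dimension-free rounding of the principal subspace

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the recovery of sparse overlapping community memberships from the principal subspace of a network when the number of communities $K$ is large. We replace the usual assumption of pure nodes by the requirement that no community is almost covered by a few others. For sparse, well-conditioned and locally balanced memberships, we show that any estimate of the principal subspace with spectral norm error $\varepsilon$ can be rounded, in polynomial time, to a sparse non-negative basis with spectral norm error $O(\varepsilon)$. Neither the implied constant nor the tolerated error depends on $K$ or on the number of nodes $n$. As a consequence, overlapping memberships in the planted model are recovered exactly under the same signal condition, up to a constant, that convex methods need for disjoint communities. Logarithmic degrees can suffice even if there are of order $n/\log n$ communities and every node belongs to several.

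## 1 Introduction

Large networks often contain many communities, while each node takes part in only a few. Mixed membership models (Airoldi et al., 2008; Zhang et al., 2020) describe such data by a low-rank matrix of edge probabilities. Arroyo and Levina (2020) observed that sparse memberships form a sparse non-negative basis of the principal subspace of this matrix, and proposed estimating the basis by iterative thresholding. They proved that it is identifiable when each community has a *pure node*, one belonging to no other community. They also showed that it is a fixed point of their algorithm in the absence of noise, and noted that the estimated and true subspaces are close in spectral norm.

This leaves a basic question: is a subspace that is close in spectral norm enough to find the communities? The question is hardest when $K$ is large, which is also when sparsity matters most. A spectral norm error of $0.01$ allows a squared Frobenius error of order $K$. The rows of the eigenvector matrix can then be dominated by noise on entire communities.

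Existing guarantees need pure nodes, a distribution for the memberships, or a stronger signal. The spectral methods of Kaufmann et al. (2018), Zhang et al. (2020), Mao et al. (2021) and Jin et al. (2024) assume pure nodes, and Kaufmann et al. ask whether this can be relaxed. Bhattacharyya et al. (2023) allow adversarial noise, but need nearly pure points and lose a factor $\sqrt K$ in the noise level. Huang and Fu (2019) obtain identifiability without pure nodes from a scattering condition. Tensor methods (Anandkumar et al., 2014; Hopkins and Steurer, 2017) rely on random memberships. Arora et al. (2012) allow arbitrary sparse memberships, mainly for dense communities. The closest result to ours is that of Sinop (2016), who rounds a subspace to a *partition* with no dependence on $K$. His argument uses the disjointness of the parts throughout.

Here we answer the question for overlapping communities, with no pure nodes and no distributional assumption on the memberships or on the subspace error. The main condition is that each community retains a fixed fraction of its weight after a bounded number of others are deleted. The algorithm keeps the iterative thresholding form, but chooses a threshold for each node by a semidefinite program. We show that these thresholds approximate the current estimation error, so subtracting them gives geometric convergence.

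## 2 Cover-free sparse eigenbases

Let $A$ be a symmetric adjacency matrix with zero diagonal and independent entries $A_{ij}\sim\mathrm{Bernoulli}(P_{ij})$ for $i<j$, where $P\in[0,1]^{n\times n}$ is symmetric of rank $K\ge2$. Suppose that the column space $\mathcal S$ of $P$ has a non-negative basis $V=[v_1\cdots v_K]$ with unit columns. Community $k$ is the support $C_k$ of $v_k$. In the model $P=\Theta ZBZ^\top\Theta$ of Zhang et al. (2020), $V$ is $\Theta Z$ with normalized columns.

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $D_I$ for the diagonal projection onto the coordinates in $I$. The distance $\operatorname{dist}$ between two subspaces is the spectral norm of the difference of their orthogonal projections.

**Definition 1.** Let $\kappa\ge10$ and let $t$ be a positive integer. The basis $V$ is *$(\kappa,t)$-regular* if it satisfies the following conditions.

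- *Sparsity:* each row has at most $s\le\kappa^2$ non-zero entries.
- *Local balance:* $\|D_{C_k}V\|_F\le\kappa$ for every $k$.
- *Conditioning:* $\sigma_K(V)\ge1/\kappa$.
- *Cover-freeness:* for every $k$ and every $T\subseteq[K]\setminus\{k\}$ with $|T|\le t$, the restriction of $v_k$ to $C_k\setminus\bigcup_{l\in T}C_l$ has norm at least $1/\kappa$.

The last condition is a weighted form of a classical notion in coding theory (Kautz and Singleton, 1964; Erdős et al., 1985). It holds for all $t$ if the pure nodes of each community carry norm $1/\kappa$. We need it only for a value of $t$ that does not grow with $K$, so there may be no pure nodes at all.

Local balance is related to the constant in Proposition 3 of Arroyo and Levina (2020),
$$v^*=\min\{V_{ik}/\|V_{i\cdot}\|_\infty:V_{ik}>0\}.$$
Indeed, $\|D_{C_k}V\|_F^2\le s/(v^*)^2$. Thus it is enough that the non-zero entries within each row are comparable. The ratio between the largest and smallest degrees, or community sizes, need not be bounded.

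Throughout the paper, $a$ is a sufficiently large absolute constant. All proofs are in the Appendix.

**Proposition 1.** *Let $V$ and $V'$ be $(\kappa,t)$-regular $n\times K$ matrices with $t\ge\kappa^a$. If their column spaces are at distance at most $\varepsilon\le\kappa^{-a}$, then $\|V'-VQ\|\le2\kappa^a\varepsilon$ for some permutation matrix $Q$. In particular, a subspace has at most one such basis, up to the order of its columns.*

Uniqueness fails if any one of the last three conditions is removed. In the following examples, columns are to be normalized.

- *Without cover-freeness.* Vectors $v_1,v_2$ with disjoint supports can be replaced by $v_1,v_1+v_2$.
- *Without conditioning.* Take the indicators of the rows and columns of a large square grid. Omitting any one of them gives a basis of the same space.
- *Without local balance.* Take an even number $r$ of communities and one node for each pair of them, with incidence matrix $Z$. Let $y=Zx$ for a balanced sign vector $x$. Add a set $E$ of $r^2$ new nodes and one more column, either $\mathbf 1_E+\max(y,0)$ or $\mathbf 1_E+\max(-y,0)$. The two choices differ by $y$, so they give the same space.

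## 3 Community detection via adaptive iterative thresholding

The input consists of $\kappa$, $s$, $\varepsilon$ and a $K$-dimensional subspace $\widehat{\mathcal S}$ with $\operatorname{dist}(\widehat{\mathcal S},\mathcal S)\le\varepsilon$. Let $\widehat\Pi$ be the projection onto $\widehat{\mathcal S}$, and put $R=I-\widehat\Pi$.

### 3.1 Estimating one basis vector

Suppose we have a *seed* $w$ such that $\langle w,g\rangle$ approximates the coefficient of $v_k$ in each $g\in\mathcal S$. We look for a multiple of $v_k$ in the convex set
$$\mathcal K(w)=\{u\ge0:\ \langle w,u\rangle=1,\ \|u\|\le2,\ \|Ru\|\le2\varepsilon\}.$$
Other points of this set contain contributions from other communities. We measure these by
$$\Phi(u)=\max\big\{\operatorname{tr}X-\kappa^{14}\operatorname{tr}[(R+ww^\top)X]:\ X\succeq0,\ X_{ii}\le u_i^2\text{ for all }i\big\}.\tag{1}$$
Given a maximizer $X$, the threshold for node $i$ is $z_i(u)=\sqrt{X_{ii}}$.

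**Algorithm 1: Adaptive thresholding from a seed $w$.**

1. Reject if $\mathcal K(w)$ is empty. Otherwise choose any $u\in\mathcal K(w)$.
2. Repeat $\lceil\log_2(1/\varepsilon)\rceil$ times: replace $u$ by the Euclidean projection of $u-z(u)$ onto $\mathcal K(w)$.
3. Reject if $\Phi(u)>9\kappa^{40}\varepsilon^2$.
4. Reject unless there is a diagonal matrix $0\preceq D\preceq I$ such that $u^\top Du\ge\|u\|^2/2$ and the $\lceil\kappa^{13}\rceil$ largest eigenvalues of $\widehat\Pi D\widehat\Pi$ sum to at most $\kappa^5$. If there are fewer eigenvalues, sum them all.
5. Return $u/\|u\|$.

Step 4 is a semidefinite feasibility problem. It excludes vectors spread thinly over many communities. Without pure nodes, such vectors can be extreme rays of $\mathcal S\cap\mathbb R^n_+$ (see Section 4).

### 3.2 Sparse eigenbasis estimation

We find the communities one at a time. The outer scheme follows Sinop (2016): make the current estimates sparse, project them out, and search in what remains. The search uses a net of a low-dimensional space, as in subspace enumeration (Arora et al., 2010).

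To *sparsify* vectors $u_1,\dots,u_j$, solve the linear program
$$\min_b\ \max_l\sum_i(1-b_{il})(u_l)_i^2\quad\text{subject to}\quad0\le b_{il}\le1,\quad\sum_lb_{il}\le s.\tag{2}$$
Then set $U_{il}=(u_l)_i$ if $b_{il}>s/(s+1)$, and $U_{il}=0$ otherwise.

**Algorithm 2: Rounding a subspace to a sparse basis.** Start with an empty list and an empty matrix $U$. Repeat the following steps $K$ times, and return $\widehat V=U$.

1. Let $N$ be the projection onto $\{g\in\widehat{\mathcal S}:U^\top g=0\}$.
2. For each $i$ with $N_{ii}>0$, let $\Gamma_i$ be diagonal with $j$th entry $N_{ij}/\sqrt{N_{ii}N_{jj}}$, where $0/0=0$. Let $\mathcal E_i$ be the span of the left singular vectors of $N\Gamma_i$ with singular value at least $\kappa^{-23}$.
3. For each such $i$, take a $\kappa^{-13}$-net inside the ball of radius $\kappa$ in $\mathcal E_i$. Run Algorithm 1 from each point of the net.
4. Append to the list one output that is at distance more than $1/\kappa$ from every listed vector.
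5. Sparsify the whole list to obtain a new $U$.

The next theorem is the main result. It is deterministic, and the error in the subspace may be adversarial.

**Theorem 1.** *Let $V$ be a $(\kappa,t)$-regular basis of $\mathcal S$ with $t\ge\kappa^a$. Suppose that $\operatorname{dist}(\widehat{\mathcal S},\mathcal S)\le\varepsilon$, where $0<\varepsilon\le\kappa^{-a}$. Then Algorithm 2 returns a non-negative matrix $\widehat V$, with at most $s$ non-zero entries per row, such that*
$$\|\widehat V-VQ\|\le\kappa^a\varepsilon$$
*for some permutation matrix $Q$. It uses at most $e^{\kappa^a}n^2\log(1/\varepsilon)$ eigendecompositions and linear or semidefinite programs, each of size polynomial in $n$.*

We count each of these as an exact polynomial-time operation. The exponent of $n$ in the running time is then an absolute constant. The error bound applies to every community separately, however small. Its linear dependence on $\varepsilon$ is optimal, as one sees by rotating one of several disjoint columns within its support.

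### 3.3 Exact recovery of the memberships

One more multiplication by $A$ turns the spectral norm bound into an entrywise bound. To obtain independence, we use the leave-one-out and alignment device of Gao et al. (2017). Let $\Pi$ be the projection onto $\mathcal S$, and let $\mu\ge\max_i\|\Pi e_i\|$ be given. Leading eigenvectors are those with the largest absolute eigenvalues.

**Algorithm 3: Entrywise refinement.** Apply Algorithm 2 to the leading $K$-dimensional eigenspace of $A$ to get $\widehat V$. Then do the following for each node $i$.

1. Form $A^{(i)}$ by setting row and column $i$ of $A$ to zero, and put $\hat\lambda=\sigma_K(A^{(i)})$.
2. Apply Algorithm 2 to the leading $K$-dimensional eigenspace of $A^{(i)}$. Label the resulting columns $\hat v^{(i)}_k$ by their nearest columns in $\widehat V$.
3. For each $k$, let $h$ minimize $\|A^{(i)}h-\hat v_k^{(i)}\|$ subject to $\|h\|\le2/\hat\lambda$ and $\|h\|_\infty\le2\mu/\hat\lambda$. Set $\widetilde V_{ik}=(Ah)_i$.

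Let $\lambda=\sigma_K(P)$, $p_i=\max_jP_{ij}$ and $d=\max\{\log n,\max_i\sum_jP_{ij}\}$.

**Theorem 2.** *There is an absolute constant $C$ with the following property. Let $V$ be $(\kappa,t)$-regular with $t\ge\kappa^a$, and suppose that $C\sqrt d/\lambda\le\varepsilon\le\kappa^{-a-2}$. With probability at least $1-C/n$, after relabeling the communities, $\|\widehat V-V\|\le\kappa^a\varepsilon$ and*
$$|\widetilde V_{ik}-V_{ik}|\le C\Big(\kappa^{a+2}\varepsilon\|V_{i\cdot}\|_\infty+\frac{\sqrt{p_i\log n}+\mu\log n}{\lambda}\Big)\quad\text{for all }i,k.\tag{3}$$
*Suppose also that $0<v\le v^*$ and that the right side of (3) is at most $v\|V_{i\cdot}\|_\infty/4$ for all $i$. Then, on the same event,*
$$C_k=\{i:\widetilde V_{ik}>(v/2)\|\widetilde V_{i\cdot}\|_\infty\}\quad\text{for all }k.$$

The final rule is the row-wise threshold of Arroyo and Levina (2020). Theorem 2 does not require assortativity. For the planted model, its conditions take a familiar form.

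**Corollary 1.** *Let $P=\Theta ZBZ^\top\Theta$, where $\Theta$ is diagonal and $B=(p-q)I+q\mathbf 1\mathbf 1^\top$ with $0\le q<p\le1$. Put $m=n/K$ and fix $\nu\in(0,1]$. Suppose that the rows of $Z$ sum to one, its non-zero entries are at least $\nu$, $\Theta_{ii}\in[\nu,1]$, and $\nu m\le|C_k|\le m/\nu$. Let $V$ be $(\kappa,t)$-regular with $t\ge\kappa^a$. There is a constant $C_1=C_1(\kappa,\nu)$ such that, if*
$$m^2(p-q)^2\ge C_1(mp\log n+nq),\tag{4}$$
*then all communities are recovered exactly in polynomial time, with probability at least $1-C/n$. The algorithm needs only $K$, $\kappa$ and $\nu$.*

## 4 Examples and comparison with existing results

**Random memberships.** Let each node choose $s\ge2$ communities uniformly at random, with equal weights and $\Theta=I$. Suppose that $K\ge K_0(s)$ and $n\ge C(s)K\log n$. With high probability, Chernoff bounds put all community sizes within a factor two of $ns/K$. The indicator vector of a random $s$-set has second moment at least $(s/2K)I$, so the matrix Chernoff bound gives $\sigma_K(V)^2\ge1/8$. Hence $\kappa$, and then $t$, can be chosen to depend only on $s$.

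For large $K_0(s)$ and $C(s)$, Chernoff bounds also give $|C_k\cap C_l|\le|C_k|/(2t)$ for all $k\ne l$, which implies cover-freeness. Thus Corollary 1 applies for $K$ up to order $n/\log n$, although no node is pure.

**A design that is not sufficiently scattered.** Divide the communities into groups of sizes $K/2$, $K/4$ and $K/4$. For each pair of communities in different groups, take equally many nodes with weight $1/2$ in both. The eigenvalues of $V^\top V$ are $2$, $1$, $2/3$ and $1/3$, and $V$ is $(10,K/4)$-regular.

Let $x$ equal $-1$ on the first group and $1$ elsewhere. Then $Zx\ge0$ and $\mathbf 1^\top x=0$. The scattering condition used by Huang and Fu (2019) would force $\mathbf 1^\top x\ge\|x\|$, so it fails for this $Z$. Moreover, $Zx$ spans an extreme ray of $\mathcal S\cap\mathbb R_+^n$ that is not a community. Theorem 1 nevertheless applies once $K$ exceeds an absolute constant.

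**Signal strength.** For disjoint communities and $q$ bounded away from one, (4) is the condition of Chen and Xu (2016) for the convex relaxation of maximum likelihood. They also show that its first term is necessary up to a constant.

For Dirichlet memberships with bounded concentration, Anandkumar et al. (2014) require $n\ge K^2$ and $m^2(p-q)^2\ge np$, up to logarithmic factors. When $q=O(p/K)$, their condition asks for an average degree of order at least $K$. Condition (4) asks for order $\log n$.

## 5 Discussion

We have shown that a regular sparse eigenbasis can be computed as accurately as its span is known, up to a factor that does not depend on the number of communities. For many sparse communities, cover-freeness can therefore take the place of pure nodes.

We have not optimized the powers of $\kappa$, and the net search makes the algorithm impractical as stated. The results do not establish convergence of the faster algorithms of Arroyo and Levina (2020). Natural next questions are how small $t$ can be, and whether a cheaper rule can replace the thresholds in (1).

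## A Appendix

Lemmas 1–6 are stated under the assumptions of Theorem 1. We write $x\lesssim y$ if $x\le\kappa^cy$ for an absolute constant $c$ that **does not depend on $a$**. Put
$$\xi=t^{-1/2}+\varepsilon\le2\kappa^{-a/2}.$$
Since $a$ is chosen last, any quantity $\lesssim\xi$ may be assumed smaller than any fixed power of $1/\kappa$.

If a matrix $M$ has at most $r$ non-zero entries per row, the Cauchy–Schwarz inequality in each row gives
$$\|Mx\|^2\le r\sum_lx_l^2\|M_{\cdot l}\|^2.\tag{5}$$
In particular, $\|V\|\le\kappa$. Let $W=V(V^\top V)^{-1}$, with columns $w_k$. Then
$$W^\top V=I,\qquad\Pi=WV^\top=VW^\top,\qquad\|W\|\le\kappa,\qquad\|w_k\|\ge1.$$
We also use $\|g-\Pi g\|\le\|Rg\|+\varepsilon\|g\|$ for all $g$, and $\|Rg\|\le\varepsilon\|g\|$ for $g\in\mathcal S$. The entrywise positive part of $g$ is $g_+$.

The first lemma provides a substitute for pure nodes.

**Lemma 1.** *For any $l\ne k$ there is a set $I\subseteq C_l\setminus C_k$, called a core of $l$, such that $\|D_Iv_l\|\ge1/\kappa$ and*
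$$\|V^\top y-\langle y,v_l\rangle e_l\|\le\kappa^2t^{-1/2}\|y\|\quad\text{for every }y\text{ supported on }I.\tag{6}$$

*Proof.* By local balance, fewer than $t$ indices $j\ne l$ satisfy $\|D_{C_l}v_j\|^2>\kappa^2/t$. Let $T$ consist of these indices and $k$, and put $I=C_l\setminus\bigcup_{j\in T}C_j$. Cover-freeness gives the first claim.

Every column of $D_IV$ other than column $l$ has norm at most $\kappa t^{-1/2}$. By (5), the matrix of those columns has norm at most $\kappa^2t^{-1/2}$, which gives (6). ∎

For a core $I$ of $l$, the vector $y_l=D_Iv_l/\|D_Iv_l\|^2$ therefore satisfies
$$y_l\ge0,\qquad\|y_l\|\le\kappa,\qquad\|V^\top y_l-e_l\|\lesssim\xi.\tag{7}$$

Next we reconstruct the other communities from the nodes outside $C_k$, using non-negative weights. When pure nodes exist, exact non-negative reconstructions of this kind underlie the method of Bittorf et al. (2012).

**Lemma 2.** *For each $k$ there is an entrywise non-negative matrix $H$ with $Hv_k=0$ such that, for some $\xi'\lesssim\xi$ and all $g\in\mathbb R^n$,*
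$$\|g-Hg\|\le\kappa^4\|Rg\|+|\langle w_k,g\rangle|+\xi'\|g\|.\tag{8}$$

*Proof.* For each $l\neq k$, take $y_l$ from a core disjoint from $C_k$, and set
$$H=D_{[n]\setminus C_k}+\sum_{l\ne k}D_{C_k}v_l\,y_l^\top.$$
Then $H\ge0$ and $Hv_k=0$. By (5) and local balance,
$$\Big\|\sum_lc_lD_{C_k}v_l\Big\|\le\kappa^2\|c\|_\infty.\tag{9}$$
Hence $\|I-H\|\le2+\kappa^3\le\kappa^4$.

If $g'=Vx$ with $x_k=0$, then
$$Hg'-g'=\sum_{l\ne k}\langle V^\top y_l-e_l,x\rangle D_{C_k}v_l.$$
By (7) and (9), this has norm $\lesssim\xi\|g'\|$. For general $g$, write $\Pi g=\langle w_k,g\rangle v_k+g'$, where $g'$ is of this form and $\|g'\|\lesssim\|g\|$. The claim follows from
$$g-Hg=(I-H)(g-\Pi g)+\langle w_k,g\rangle v_k+(g'-Hg').\qquad∎$$

The next lemma is the central step. A seed of fixed accuracy yields an error of order $\varepsilon$, so errors do not accumulate over the $K$ rounds.

**Lemma 3.** *If $\|w\|\le\kappa$ and $\|w-w_k\|\le\kappa^{-12}$, then Algorithm 1 returns a vector within distance $\lesssim\varepsilon$ of $v_k$.*

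*Proof.* Since $|\langle w,v_k\rangle-1|\le\kappa^{-12}$, the vector $u^*=v_k/\langle w,v_k\rangle$ lies in $\mathcal K(w)$ and has norm at least $1/2$. For a matrix or vector $G$ with $n$ rows, define
$$\|G\|_w^2=\kappa^{14}\big(\|RG\|_F^2+\|w^\top G\|^2\big).$$
Then $\|G\|_w\le\kappa^9\|G\|_F$. Writing $X=GG^\top$ in (1) gives
$$\Phi(u)=\max\{\|G\|_F^2-\|G\|_w^2:\ \|G_{i\cdot}\|\le u_i\text{ for all }i\}.\tag{10}$$
Take $H$ from Lemma 2. Applying (8) to each column, and using $\kappa\ge10$, we get
$$\|G-HG\|_F\le2\kappa^{-12}\|G\|_F+0.002\|G\|_w.\tag{11}$$

*The error is nearly non-negative.* Fix $u\in\mathcal K(w)$, and put
$$f=u-u^*,\qquad J=Hu=Hf\ge0,\qquad\tau=\kappa^{20}\varepsilon,\qquad M=\max\{\|f\|,\tau\}.$$
We have $\langle w,f\rangle=0$ and $\|Rf\|\le4\varepsilon$, so $\|f\|_w\le4\kappa^7\varepsilon$. Since $J\ge0$, inequality (11) gives
$$\|f-f_+\|\le\|f-J\|\le3\kappa^{-12}M.\tag{12}$$
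It follows that $\|f_+\|_w\le4\kappa^7\varepsilon+3\kappa^{-3}M\le0.004M$.

*The thresholds are nearly bounded by $J$.* Let $G$ attain (10), and let $z=z(u)$ be its vector of row norms. Since $\Phi(u)\ge0$, we have $\|G\|_w\le\|G\|_F=\|z\|$. Since $H\ge0$, row $i$ of $HG$ has norm at most $(Hu)_i=J_i$. Thus (11) gives $\|(z-J)_+\|\le0.003\|z\|$, and hence $\langle z,J\rangle\ge0.997\|z\|^2$. Consequently,
$$\|z\|\le\|J\|/0.997,\qquad\|J-z\|^2\le\|J\|^2-0.99\|z\|^2.\tag{13}$$

*Contraction.* Suppose that $\|f\|\ge\tau$. Since $0\le f_+\le u$, the single column $f_+$ is feasible in (10). Therefore
$$\|z\|^2\ge\Phi(u)\ge\|f_+\|^2-\|f_+\|_w^2\ge0.99M^2.$$
By (12), $\|J\|^2\le1.01M^2$. So (13) gives $\|J-z\|^2\le0.03M^2$, and $\|f-z\|\le\|f\|/2$. If instead $\|f\|<\tau$, then (12) and (13) give $\|f-z\|\le\|f-J\|+\|J\|\le2\tau$.

Projection onto $\mathcal K(w)$ does not increase the distance to $u^*$. The next iterate therefore has error at most $\max\{\|f\|/2,2\tau\}$. The initial error is at most $4$, so the final iterate satisfies $\|u-u^*\|\le2\tau$.

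*The tests are passed.* At the final iterate, (12) and (13) give $\Phi(u)\le\|z\|^2\le9\tau^2$. In Step 4, take $D=D_{C_k}$. Since $u^*$ is supported on $C_k$, we have $u^\top Du\ge\|u\|^2/2$. Also,
$$\operatorname{tr}(\Pi D\Pi)=\|DVW^\top\|_F^2\le\kappa^4,\qquad\|\widehat\Pi D\widehat\Pi-\Pi D\Pi\|\le2\varepsilon.$$
The eigenvalue sum is thus at most $\kappa^4+2\lceil\kappa^{13}\rceil\varepsilon\le\kappa^5$. The output is within $8\tau$ of $v_k$. ∎

Most seeds are not close to any $w_k$. The tests prevent them from producing false communities.

**Lemma 4.** *For any seed with $\|w\|\le\kappa$, a vector returned by Algorithm 1 is within distance $\lesssim\varepsilon$ of some $v_k$.*

*Proof.* Let $u$ be the final iterate and $x=W^\top u$. Then $\|u\|\ge1/\kappa$, $\|x\|\le\kappa\|u\|$ and $\|u-Vx\|\le4\varepsilon$.

*Step 4 forces a large coefficient.* Let $D$ be the matrix found there, and put $r=\lceil\kappa^{13}\rceil$. The $r$ largest eigenvalues of $\Pi D\Pi$ sum to at most $2\kappa^5$. Let $T$ index the $\min\{r,K\}$ largest values of $v_l^\top Dv_l$. Since $V_TV_T^\top$ has rank at most $r$ and norm at most $\kappa^2$,
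$$\sum_{l\in T}v_l^\top Dv_l=\operatorname{tr}(V_TV_T^\top\Pi D\Pi)\le2\kappa^7.$$
Thus $v_l^\top Dv_l\le2\kappa^{-6}$ for $l\notin T$. Applying (5) separately on $T$ and its complement gives
$$\frac{\|u\|}{\sqrt2}\le\|D^{1/2}u\|\le4\varepsilon+\kappa^8\|x\|_\infty+\frac{\sqrt2}{\kappa}\|u\|.$$
Hence $\|x\|_\infty\ge\kappa^{-10}$. By (7) and $\langle y_l,u\rangle\ge0$, we have $-x_l\lesssim\xi$ for every $l$. So $x_k\ge\kappa^{-10}$ for some $k$.

*Step 3 forces the remainder to be small.* Put $f=u-x_kv_k$ and $\rho=\varepsilon+\xi\|f\|$. Then $\langle w_k,f\rangle=0$ and $\|Rf\|\lesssim\varepsilon$. With $H$ from Lemma 2, we have $Hf=Hu\ge0$, so
$$\|f-f_+\|\le\|f-Hf\|\lesssim\rho.$$
Also $0\le f_+\le u$. Let $c=\langle w,f_+\rangle$, so that $|c|\le2\kappa$, and set
$$g=\frac{f_+-cu}{1+|c|}.$$
Then $|g_i|\le u_i$ for all $i$, $\langle w,g\rangle=0$ and $\|Rg\|\lesssim\rho$. Identity (10) holds for any seed, so Step 3 gives $\|g\|^2\le\Phi(u)+\|g\|_w^2\lesssim\rho^2$. Thus $\|f-cu\|\lesssim\rho$.

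Taking the inner product with $w_k$ gives $|c|x_k\lesssim\rho$, and so $|c|\lesssim\rho$. Therefore $\|f\|\lesssim\varepsilon+\xi\|f\|$, which implies $\|f\|\lesssim\varepsilon$. Normalizing $u$ completes the proof. ∎

Sparsity now converts column-wise errors into a spectral norm error.

**Lemma 5.** *Suppose that non-negative vectors $u_1,\dots,u_j$ are each within $\delta$ of distinct columns of $V$, which form the matrix $V_F$. Their sparsification $U$ has at most $s$ non-zero entries per row, and $\|U-V_F\|\le5s\delta$.*

*Proof.* The row constraint in (2) allows at most $s$ entries above $s/(s+1)$. The indicator of the support of $V_F$ is feasible, with value at most $\delta^2$. Each deleted entry has $1-b_{il}\ge1/(s+1)$, so each column loses squared norm at most $(s+1)\delta^2$.

Hence $U-V_F$ has columns of norm at most $3\sqrt s\,\delta$, and at most $2s$ non-zero entries per row. Apply (5). ∎

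It remains to show that a good seed is always available.

**Lemma 6.** *Suppose that $F\subsetneq[K]$ and $\|U-V_F\|\lesssim\varepsilon$. Then one of the nets in Algorithm 2 contains a point within $\kappa^{-12}$ of $w_k$, for some $k\notin F$. Each $\mathcal E_i$ has dimension at most $\kappa^{46}$.*

*Proof.* Since $N$ is a projection, $\|N\Gamma_i\|_F^2=\sum_jN_{ij}^2/N_{ii}=1$. This gives the dimension bound.

*Some remaining community has little noise.* Let $r=K-|F|$, and let $N^*$ project onto $\mathcal L=\operatorname{span}\{w_k:k\notin F\}$. The range of $N$ has dimension at least $r$. Any unit vector $g$ in it is at distance at most
$$\|g-\Pi g\|+\|W_F(V_F-U)^\top g\|\lesssim\varepsilon$$
from $\mathcal L$. Hence $N$ has rank exactly $r$, and $\|N-N^*\|\lesssim\varepsilon$. It follows that $\|N-N^*\|_F^2\lesssim r\varepsilon^2$.

Each node lies in at most $s$ communities. Averaging over the $r$ remaining communities gives $k\notin F$ with $\|(N-N^*)D_{C_k}\|_F\lesssim\varepsilon$. Since $\|N^*D_{C_k}\|_F\le\|\Pi D_{C_k}\|_F\le\kappa^2$,
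$$\Big(\sum_{j\in C_k}N_{jj}\Big)^{1/2}\le2\kappa^2.\tag{14}$$

*Its dual vector is close to some $\mathcal E_i$.* Let $I$ be a core of $k$. By (6), $N^*=N^*WV^\top$ and $N^*w_k=w_k$, we have
$$\|Ny-\langle y,v_k\rangle w_k\|\lesssim\xi\|y\|\quad\text{for every }y\text{ supported on }I.\tag{15}$$
Take $y=D_Iv_k$. Then $\langle y,v_k\rangle\ge\kappa^{-2}$, so $\|Ny\|\ge\kappa^{-2}/2$. On the other hand, (14) and two applications of Cauchy–Schwarz give
$$\|Ny\|^2=\sum_iy_i\sqrt{N_{ii}}\sum_j\sqrt{N_{jj}}\,(\Gamma_iy)_j\le4\kappa^4\max_i\|\Gamma_iy\|.$$
Thus $\|\Gamma_iy\|\ge\kappa^{-10}$ for some $i$.

Put $g=\Gamma_iy/\|\Gamma_iy\|^2$, so that $\|g\|\le\kappa^{10}$. The vector $\Gamma_ig$ is supported on $I$, has norm at most $\kappa^{10}$, and has inner product one with $v_k$. By (15), $\|N\Gamma_ig-w_k\|\lesssim\xi$.

By the definition of $\mathcal E_i$, the vector $N\Gamma_ig$ is within $\kappa^{-23}\|g\|\le\kappa^{-13}$ of $\mathcal E_i$. So the projection of $w_k$ onto $\mathcal E_i$ is within $2\kappa^{-13}$ of $w_k$, and it has norm at most $\kappa$. Some point of the net is therefore within $3\kappa^{-13}\le\kappa^{-12}$ of $w_k$. ∎

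**Proof of Theorem 1.** By Lemmas 3 and 4, there is a single $\delta\lesssim\varepsilon$ that bounds the error of every output of Algorithm 1, in every round. Distinct columns of $V$ are at least $\sqrt2/\kappa$ apart. Hence two outputs are more than $1/\kappa$ apart exactly when they approximate different columns.

Suppose that the list approximates the columns in $F\subsetneq[K]$. Lemma 5 gives $\|U-V_F\|\le5s\delta$, and this bound is the same in all rounds. Lemma 6 provides a seed for some $k\notin F$. By Lemma 3, this seed gives an output near $v_k$, so the list grows by one new community.

After $K$ rounds, Lemma 5 gives $\|\widehat V-VQ\|\le5s\delta\lesssim\varepsilon$. Each net can be taken from a grid with $\exp(\kappa^{O(1)})$ points, and there are at most $nK$ nets. Choosing $a$ large enough proves both claims. ∎

**Proof of Proposition 1.** Run Algorithm 2 on the span of $V'$, with $s=\lfloor\kappa^2\rfloor$. Theorem 1 applies to both bases, and the triangle inequality gives the bound. If the spans coincide, let $\varepsilon\to0$. ∎

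**Proof of Theorem 2.** We use the following bound of Bandeira and van Handel (2016, Corollary 3.12 and Remark 3.13). Let $X$ be symmetric, with independent centered entries bounded by one and row sums of variances at most $d$. Then, for an absolute constant $c$,
$$\mathbb P(\|X\|>c\sqrt d+x)\le ne^{-x^2/c}\quad\text{for all }x\ge0.$$

The diagonal of $P$ has norm at most one. Setting row and column $i$ of $P$ to zero changes it by at most $2\|Pe_i\|\le2\sqrt d$. So, with probability at least $1-1/n$, the matrices $A,A^{(1)},\dots,A^{(n)}$ are all within $\Delta=C\sqrt d/2\le\varepsilon\lambda/2$ of $P$. We work on this event.

Let $A'$ be any of these matrices, and let $E$ contain its $K$ leading orthonormal eigenvectors. Then $\sigma_K(A')\in[\lambda/2,2\lambda]$. The identity $(I-\Pi)A'E=(I-\Pi)(A'-P)E$ gives $\|(I-\Pi)E\|\le2\Delta/\lambda\le\varepsilon$. Thus Theorem 1 applies to every run. The column errors are at most $\kappa^a\varepsilon\le\kappa^{-2}$, so the labels are aligned correctly.

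Fix $i$ and $k$. The vector $h^*=P^+v_k$ lies in $\mathcal S$, so $\|h^*\|\le1/\lambda$ and $\|h^*\|_\infty\le\mu/\lambda$. It is therefore feasible in Step 3 of Algorithm 3. Comparing it with the minimizer $h$ gives
$$\|Ph-v_k\|\le5\Delta/\lambda+2\kappa^a\varepsilon\le3\kappa^a\varepsilon.$$
Since $Ph-v_k\in\mathcal S$ and $\|\Pi e_i\|\le\kappa\|V_{i\cdot}\|\le\kappa^2\|V_{i\cdot}\|_\infty$,
$$|(Ph)_i-V_{ik}|\le3\kappa^{a+2}\varepsilon\|V_{i\cdot}\|_\infty.$$

Before they are labeled, the $K$ vectors $h$ for node $i$ depend only on $A^{(i)}$, which is independent of row $i$ of $A$. Apply Bernstein's inequality conditionally on $A^{(i)}$ alone, setting $h=0$ if the run fails. A union bound shows that, with probability at least $1-2/n$, all $nK$ vectors satisfy
$$|(Ah)_i-(Ph)_i|\le C'\big(\sqrt{p_i\log n}\,\|h\|+\|h\|_\infty\log n\big).$$
The last term also absorbs $P_{ii}h_i$. Since $\|h\|\le4/\lambda$ and $\|h\|_\infty\le4\mu/\lambda$, this proves (3).

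For the last claim, put $M=\|V_{i\cdot}\|_\infty$. The threshold in row $i$ lies between $3vM/8$ and $5vM/8$. Entries outside the support are at most $vM/4$, and entries inside it are at least $3vM/4$. ∎

**Proof of Corollary 1.** Constants in this proof depend only on $\kappa$ and $\nu$. The squared column norms of $\Theta Z$ lie in $[\nu^5m,m/\nu]$. Hence the non-zero entries of $\sqrt m\,V$ lie in $[\nu^{5/2},\nu^{-5/2}]$. We may take $v=\nu^5$, $s=\lfloor\kappa^2\rfloor$ and $\mu=\kappa^2\nu^{-5/2}/\sqrt m$.

Since $B\succeq(p-q)I$, we have $\lambda\ge\nu^5\kappa^{-2}m(p-q)$. Also $p_i\le p$ and $d\le\log n+nq+mp/\nu$. Condition (4) implies $m(p-q)\ge C_1\log n$. Therefore each of
$$\frac{\sqrt d}{\lambda},\qquad\frac{\sqrt{mp\log n}}{\lambda},\qquad\frac{\log n}{\lambda}$$
is $O(C_1^{-1/2})$. Choose $\varepsilon$ to be a sufficiently small constant, and then $C_1$ sufficiently large. All conditions of Theorem 2 then hold. ∎
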